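# Stability and Criticality of Traffic Dynamics in Multi-Cell Uplink Random Access Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the stability of an uplink with finitely many interfering cells. Users arrive as a Poisson process with i.i.d. files and static received powers, transmit at a rate set by their signal to interference plus noise ratio (SINR), and leave when done. AlAmmouri, Andrews and Baccelli found the critical arrival rate for one cell, exponential files, and a path loss bounded away from zero and infinity. We show that for any finite number of cells the critical rate is the reciprocal of the spectral radius of an explicit load matrix, assumed irreducible. Above this rate, the number of users grows linearly. Below it, the network is stable if and only if the ratio of file size to received power has finite mean. We then settle the behavior exactly at the critical rate, assuming bounded powers, a serving power bounded away from zero, and file sizes with an exponential moment. One explicit index decides between positive recurrence, null recurrence and transience. All three occur in the original single-cell model, which can therefore be stable at full load.

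## I. Introduction

In an unscheduled uplink, each active user slows down the others, which then stay longer and cause more interference. A basic question is how much traffic this feedback loop can sustain. AlAmmouri, Andrews and Baccelli [1] studied it for one base station (BS). This paper treats several BSs and general traffic, and also decides what happens on the boundary of the stability region.

### A. History and Motivation: A Single Receiver

Telatar and Gallager [2] modeled equal-power multiple access as a processor-sharing queue. The model of [1] adds geometry. Users appear uniformly in a region $\mathcal D$, carry exponential files of mean $1/\mu$, and share a bandwidth $B$. The path loss is bounded away from zero and infinity. Theorems 1 and 6 of [1] give ergodicity below the arrival density $B\mu/(\ln(2)|\mathcal D|)$ and transience above it. They do not cover equality, and [1] leaves the multi-cell problem to future work.

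### B. Related Work: Interfering Receivers

Stability conditions are known for ad hoc networks on a torus [3], their symmetric multiclass version [4], and translation-invariant interference queues [5], [6]. Shneer and Stolyar [7] give sufficient conditions for queues whose service rates maximize a utility. These results rest on symmetry or on a utility structure, and we assume neither. The use of a spectral radius as a measure of congestion comes from static power control [8], [9].

At criticality we use Lamperti's method [10], with the logarithmic test functions described in [11]. Kersting [12] treats finite-dimensional near-critical recursions through drift inequalities that hold throughout a neighborhood of a ray. Here the state is infinite-dimensional, and the fluctuations around the ray contribute to the leading drift, so they have to be averaged.

### C. Summary of Contributions

Theorem 1 gives the critical rate for finitely many cells with an irreducible load matrix, and decides stability at every other rate. The joint law of files and powers is otherwise arbitrary, so heavy tails and singular path loss are allowed.

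Theorem 2 classifies the network at the critical rate, including both borderline values of the index. It needs bounded powers, a serving power bounded below, and an exponential moment for the files. The model of [1] meets these conditions, so its classification is now complete. To our knowledge, the critical result is new even for one cell when the received power is not constant.

Section II gives the model and Section III the tools. Sections IV and V state the two theorems, and Section VI discusses them. The longer proofs are in the appendices.

## II. System Model

There are $K\ge1$ BSs. Users arrive as a Poisson process of total rate $\lambda>0$ and carry i.i.d. marks $m=(b,G,S)$:

- $b\in\{1,\dots,K\}$ is the serving BS, or cell;
- $G=(G_1,\dots,G_K)\in[0,\infty)^K$ lists the powers at which the BSs receive the user, with $G_b>0$;
- $S\in(0,\infty)$ is the file size.

The components of a mark may be dependent. The state $\Phi_t$ lists the cells, powers and residual files of the $N_t$ active users. Initial states are finite.

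Let $I_{kj}$ be the power received at BS $k$ from the active users of cell $j$. Put $I_k=\sum_jI_{kj}$ and $J_k=I_k+\sigma^2$, where $\sigma^2>0$ is the noise power. A user transmits at rate $\psi(G_b/J_b)$ until its file is finished. Here $\psi:[0,1)\to[0,\infty)$ is nondecreasing, and

$$\psi(p)\ge p,\qquad \psi(p)=p+\kappa p^2+O(p^3)\quad(p\to0).\tag{1}$$

With $p=G_b/J_b$, the SINR is $p/(1-p)$. In units where $B/\ln2=1$, the Shannon rate is $\psi(p)=-\ln(1-p)$, with $\kappa=1/2$. The low-SINR rate is $\psi(p)=p/(1-p)$, with $\kappa=1$.

The model of [1] has $K=1$ and $G=L(x)^{1-l}$, where $x$ is uniform on $\mathcal D$, $L$ is the path loss, and $l$ is the channel inversion factor. There $S$ is an independent exponential variable of mean $\ln(2)/(B\mu)$, and the arrival density is our $\lambda/|\mathcal D|$.

**Definition 1.** The network is *stable* if the law of $\Phi_t$ converges in total variation to the same limit from every initial state. It is *unstable* if $t^{-1}\int_0^t\mathbb P(N_s\le n)\,ds\to0$ for every $n$ and every initial state.

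Let $\mathcal B$ be the length of a busy period started by one arrival to the empty network. The network is *positive recurrent* if $\mathbb E\mathcal B<\infty$, *transient* if $\mathbb P(\mathcal B=\infty)>0$, and *null recurrent* otherwise.

The *load matrix* and the *critical rate* are

$$M_{kj}=\mathbb E\Big[S\,\frac{G_k}{G_b};\ b=j\Big],\qquad \lambda_c=\frac1{\operatorname{sp}(M)},\tag{2}$$

where sp is the spectral radius. Throughout, $M$ is assumed irreducible. This is automatic for $K=1$, and holds whenever every cell has traffic and all powers are positive. If an entry of $M$ is infinite, we set $\lambda_c=0$.

## III. Methodology of Analysis

We say that $\Phi'$ *dominates* $\Phi$ if it contains every user of $\Phi$, with at least as large a residual file. The following is a pathwise form of the comparison used in [1], [3].

**Lemma 1.** Domination is preserved when both networks receive the same arrivals, or when the smaller one receives only some of them.

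*Proof.* While domination holds, each $J_k$ is at least as large in the larger network, so a common user is served no faster there. Induct over the arrival and departure times. ∎

When $M$ is finite, let $v$ and $w$ be its positive right and left Perron vectors, with $w\cdot v=1$. Put $\rho=\lambda/\lambda_c$. Define the *length* $\ell$ and the *weight* $g$ of a user by

$$\ell=\frac{v_bS}{G_b},\qquad g=w\cdot G,\qquad\text{so that}\quad \lambda\mathbb E[G_k\ell]=\rho v_k,\quad\lambda\mathbb E[g\ell]=\rho.\tag{3}$$

The *residual length* is defined in the same way from the residual file. It decreases at speed

$$v_b\,\psi(G_b/J_b)/G_b\ \ge\ v_b/J_b.\tag{4}$$

Below the critical rate, we slow time down by the factor $\max_kJ_k/v_k$. This adapts the time change that links processor sharing to branching processes [13]. With several BSs it leads to a renewal inequality containing a maximum, which the next lemma controls. Convolutions are on $[0,\infty)$.

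**Lemma 2.** Let $p_1,\dots,p_K\ge0$ each have integral $\rho<1$. Let $H\ge0$ be bounded and $Z\ge0$. If $H\le Z+\max_k\,p_k*H$ almost everywhere, then $\int H\le(1-\rho)^{-K}\int Z$.

*Proof.* Assume $\int Z<\infty$. Put $R_k=\delta_0+\sum_{n\ge1}p_k^{*n}$ and $\bar H=R_1*\dots*R_K*Z$. Convolution commutes, $R_k=\delta_0+p_k*R_k$, and $R_j\ge\delta_0$. Hence $\bar H\ge Z+p_k*\bar H$ for every $k$. The bounded function $D=(H-\bar H)^+$ therefore satisfies $D\le\max_kp_k*D\le\rho\|D\|_\infty$, so it vanishes almost everywhere. Finally, $\int\bar H=(1-\rho)^{-K}\int Z$. ∎

We also use a standard fact [14, Ch. VI]. A regenerative process with an almost surely (a.s.) finite delay converges in total variation to its stationary law if its cycle length has a density and a finite mean. Our idle periods are exponential. Hence the network is stable if $\mathbb E\mathcal B<\infty$ and it empties a.s. from every initial state.

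## IV. Stability Conditions

**Theorem 1.** Let $M$ be irreducible, and let $\lambda_c$ be given by (2).

1. If $\lambda<\lambda_c$, the network is stable and positive recurrent when $\mathbb E[S/G_b]<\infty$, and unstable when $\mathbb E[S/G_b]=\infty$.
2. If $\lambda>\lambda_c$, then $\liminf_{t\to\infty}N_t/t>0$ a.s. from every initial state. In particular, the network is unstable and transient.

*Proof.* Part 1 is proved in Appendix A using Lemma 2. Part 2 is proved in Appendix B. ∎

For $K=1$ we get $\lambda_c=1/\mathbb ES$, the threshold of [1]. The single condition $\mathbb E[S/G_b]<\infty$ replaces both bounds on the path loss, and Part 1 shows that it cannot be weakened.

## V. The Critical Arrival Rate

In this section $\lambda=\lambda_c$, and we make the following assumption.

**Assumption 1.** The powers $G_k$ are bounded above, $G_b$ is bounded away from zero, and $\mathbb Ee^{\epsilon S}<\infty$ for some $\epsilon>0$.

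### A. Main Results

Put $a_{kj}(s)=\lambda\mathbb E[G_k;\,b=j,\ \ell>s]$. For a locally bounded matrix function $f$ on $[0,\infty)$, the linear Volterra system

$$x_{kj}=f_{kj}+a_{kj}*y_j,\qquad v_ky_k=\sum_jx_{kj}\tag{5}$$

has a unique locally bounded solution. It describes small perturbations of a crowded network. A single user with mark $m$ gives the input $f^m_{kj}(s)=G_k\mathbf 1\{b=j,\ 0\le s<\ell\}$. Define

$$Q[f]=\sum_{k,j}w_kx_{kj}(y_j-y_k),\qquad \Gamma=\lambda\,\mathbb E\int_0^\infty Q[f^m](s)\,ds.\tag{6}$$

Appendix C shows that $\Gamma$ is finite. The *critical index* is

$$\theta=(\beta+\Gamma)\,\frac{\mathbb E[g\ell^2]}{\mathbb E[g^2\ell^2]},\qquad\text{where}\quad\beta=\lambda\,\mathbb E\Big[gS\Big(\frac{\sigma^2}{G_b}-\kappa\Big)\Big].\tag{7}$$

**Theorem 2.** Let $M$ be irreducible, let $\lambda=\lambda_c$, and let Assumption 1 hold. Then the network is

1. stable and positive recurrent if $\theta<-1$;
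2. unstable and null recurrent if $-1\le\theta\le1$;
3. unstable and transient if $\theta>1$.

*Proof.* Appendix E derives the theorem from Lemma 3 below. ∎

**Corollary 1.** Let $K=1$, let $S$ be independent of $G$, and let Assumption 1 hold, as in [1]. Then

$$\theta=(\sigma^2-\kappa\,\mathbb EG)\,\mathbb E[1/G].\tag{8}$$

The set of stable arrival rates is $(0,\lambda_c]$ if $\sigma^2<\kappa\,\mathbb EG-1/\mathbb E[1/G]$, and $(0,\lambda_c)$ otherwise. At $\lambda_c$, the network is transient if and only if $\sigma^2>\kappa\,\mathbb EG+1/\mathbb E[1/G]$.

*Proof.* Take $v=w=1$. Then $Q=0$, $g=G$, $\ell=S/G$ and $\lambda_c\mathbb ES=1$. ∎

### B. Analysis

Let $r_i$ be the residual length of user $i$, and put $c_0=\lambda\mathbb E[g\ell^2]/2$. Define the *level* and the *profile* of a state by

$$h=\frac1{c_0}\sum_ig_ir_i,\qquad F_{kj}(r)=\sum_{i:\,b_i=j}G_{ik}\mathbf 1\{r_i>r\}.$$

Write $\bar F_{kj}(r)=\int_r^\infty a_{kj}$, and set

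$$q=h^{1/200},\qquad T=q^{10}.$$

**Definition 2.** A state of level $h$ is *balanced* if its powers obey the bounds of Assumption 1, all its residual lengths are at most $2q$, and $|F_{kj}(r)-h\bar F_{kj}(r)|\le q^3\sqrt h$ for all $k,j$ and $r\ge0$.

The next lemma is a quantitative form of state space collapse, in the spirit of [15]. It is accurate enough to detect a drift of order $1/h$.

**Lemma 3.** Start from a balanced state of large level $h$, and let $h'$ be the level at time $hT$. There is an event $\Omega$, determined by the evolution up to that time, with $\mathbb P(\Omega^c)=O(h^{-p})$ for every $p$. On $\Omega$, the network does not empty, the final state is balanced, and $|h'-h|\le q^{12}\sqrt h$. Moreover, with $\nu=\lambda\mathbb E[g^2\ell^2]/(2c_0^2)$,

$$\mathbb E[h'-h;\Omega]=\nu T\big(\theta+O(1/q)\big),\qquad\mathbb E[(h'-h)^2;\Omega]=2\nu hT\big(1+O(1/q)\big).\tag{9}$$

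All bounds are uniform over the balanced starting states.

*Proof.* See Appendix D. ∎

## VI. Discussion and Future Work

### A. Discussion

Static power control multiplies each user's vector $G$ by a scalar, so it does not change $M$ or $\lambda_c$. It does affect stability at $\lambda_c$. In the setting of Corollary 1 with the low-SINR rate, full load is stable exactly when the arithmetic mean of $G$ exceeds its harmonic mean by more than $\sigma^2$. This never happens under full channel inversion. For any nonconstant $G$, it happens once the noise is small enough.

For example, [1] simulates a disk of radius $100$ with $L(x)=(1+|x|)^{-4}$ and $l=0$. There $\mathbb EG\approx3.33\times10^{-5}$ and $\mathbb E[1/G]\approx3.50\times10^7$. This cell is stable at $\lambda_c$, under both rate functions, whenever $\sigma^2\le1.6\times10^{-5}$.

The term $\Gamma$ measures the effect of random imbalance between cells. Take two equally likely cells with power vectors $(1,\alpha)$ and $(\alpha,1)$, where $0<\alpha<1$, and independent unit-mean exponential files. Then $\lambda_c=2/(1+\alpha)$, and we may take $v=(1,1)$. For a user of cell 1, the difference $u=x_{11}-x_{22}$ solves

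$$u=\mathbf 1_{[0,S)}+\tfrac{1-\alpha}{1+\alpha}\,e^{-(\cdot)}*u,$$

and $Q=\alpha(1-\alpha)u^2/2$. Parseval's identity gives $\mathbb E\int u^2=(1+\alpha)/(2\alpha)$. Hence

$$\Gamma=\frac{1-\alpha}2,\qquad\theta=\frac{1-\alpha+2(\sigma^2-\kappa)}{1+\alpha}.$$

### B. Future Work

We do not classify the critical network without Assumption 1. Infinitely many cells, time-varying fading, and the escape times in the metastable range observed in [1] are also outside our results.

## Appendix A: Proof of Theorem 1, Part 1

Here $M$ is finite and $\rho<1$. Arrival times are denoted by $T_i$.

### A. Stability

Assume $\mathbb E[S/G_b]<\infty$, so that $\mathbb E\ell<\infty$. Fix an initial state and a time $t$. Put

$$H(s)=\max_k\frac{J_k(s)}{v_k},\qquad H_0=\frac{\sigma^2}{\min_kv_k},\qquad u(s)=\int_0^s\frac{ds'}{H(s')},\qquad U=u(t).$$

Then $H_0\le H\le H_0+\max_kI_k/v_k$. By (4), user $i$ stays for at most $\ell_i$ units of the clock $u$. Let $\tilde H(x)=H(u^{-1}(x))$ for $x<U$, and $\tilde H(x)=0$ otherwise. On each path, $\tilde H$ is bounded and $\int\tilde H=t$.

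Consider

$$X_k(x)=\frac1{v_k}\sum_{0<T_i\le t}G_{ik}\mathbf 1\{0\le x-u(T_i)<\ell_i\}.$$

For fixed $x$, this is the integral of a predictable function against the marked Poisson process. Its compensator is $(p_k*\tilde H)(x)$, where $p_k(r)=\lambda\mathbb E[G_k;\ell>r]/v_k$. By (3), $\int p_k=\rho$. Writing $\xi_k=X_k-p_k*\tilde H$, we obtain

$$\tilde H\le Z+\max_kp_k*\tilde H,\qquad Z=\mathbf 1_{[0,U)}\Big(H_0+Z_0+\sum_k|\xi_k|\Big).$$

Here $Z_0(x)=\sum_k\sum_{i\text{ initial}}G_{ik}\mathbf 1\{x<r_i\}/v_k$, where the $r_i$ are the initial residual lengths. This function is deterministic and integrable.

Call a mark *$n$-regular* if $\ell\le n$ and $\max_kG_k\le n$. Split $\xi_k=\xi_k'+\xi_k''$ into the contributions of the regular marks and of the others. The martingale isometry and Tonelli's theorem give

$$\mathbb E\int(\xi_k')^2\le\frac{\lambda tn^3}{v_k^2},\qquad\mathbb E\int|\xi_k''|\le\frac{2\lambda t}{v_k}\,\mathbb E[G_k\ell;\text{ not }n\text{-regular}].$$

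Choose $n$ so that the second bounds sum to at most $(1-\rho)^Kt/2$. Apply Lemma 2 on each path, take expectations, and use the Cauchy–Schwarz inequality for $\xi_k'$. This yields

$$\tfrac12(1-\rho)^Kt\le H_0\,\mathbb EU+\int Z_0+C\sqrt{t\,\mathbb EU}.$$

Hence $\liminf_t\mathbb EU/t\ge c_1$, where $c_1>0$ does not depend on the initial state.

Let $\mathcal S_n$ be the set of states with at most $n$ users, all with powers and residual lengths at most $n$. Outside $\mathcal S_n$, the network contains an initial user, or an arrival that is not $n$-regular, or more than $n$ arrivals. So the clock time spent outside $\mathcal S_n$ by time $t$ is at most

$$\sum_{i\text{ initial}}r_i+\sum_{0<T_i\le t}\ell_i\Big(\mathbf 1\{m_i\text{ not }n\text{-regular}\}+\frac1n\Big).$$

Since $\mathbb E\ell<\infty$, its mean is at most $O(1)+c_1t/2$ for a large $n$ independent of the initial state. Real time is at least $H_0$ times clock time, so

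$$\liminf_t\frac1t\int_0^t\mathbb P(\Phi_s\in\mathcal S_n)\,ds\ge H_0c_1/2.$$

From any state of $\mathcal S_n$, a fixed period without arrivals empties the network. Therefore $\liminf_tt^{-1}\int_0^t\mathbb P(N_s=0)\,ds\ge c_2>0$, with $c_2$ independent of the initial state.

In particular, the network empties with probability at least $c_2$ from every state. By the Markov property and Lévy's zero–one law, it empties a.s. Starting from the empty state, the idle fraction of time converges a.s. to $1/(1+\lambda\mathbb E\mathcal B)$. Thus $\mathbb E\mathcal B<\infty$, and the network is stable.

### B. Necessity of the Moment Condition

Suppose $\mathbb E[S/G_b]=\infty$. Since $\mathbb ES=\operatorname{tr}M<\infty$, we have $\mathbb E[S/G_b;\,G_b\le1]=\infty$. By (1), a user with $G_b\le1$ is served at rate at most $CG_b$, so it stays for at least $S/(CG_b)$. Hence $N_t$ dominates a Poisson variable of mean $\lambda\mathbb E[\min(t,S/(CG_b));\,G_b\le1]$, which tends to infinity. ∎

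## Appendix B: Proof of Theorem 1, Part 2

Keep only the users with $1/n\le S\le n$, $G_b\ge1/n$ and $\max_kG_k\le n$. The truncated load matrices increase to $M$ and are irreducible for large $n$. Their spectral radii tend to $1/\lambda_c$. This also holds if an entry of $M$ is infinite, because that entry lies on a cycle of positive entries. By Lemma 1, we may therefore assume that all marks obey these bounds, that $\rho>1$, and that the network starts empty.

Let $\bar\ell$ be an upper bound for $\ell$. Choose $\eta\in(1/\rho,1)$ and $\delta>0$ with $\delta\bar\ell<\min(1/2,1-\eta)$. Put

$$X_k(t)=\sum_iG_{ik}\mathbf 1\Big\{T_i\le t<\frac{T_i}{1-\eta\delta\ell_i}\Big\}.$$

This is the difference of two compound Poisson processes, with mean slopes $\lambda\mathbb EG_k$ and $\lambda\mathbb E[G_k(1-\eta\delta\ell)]$. So $X_k(t)/t\to\eta\rho\delta v_k>\delta v_k$ a.s. For large $t_0$, the event

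$$E_1=\{X_k(t)>\delta v_kt\ \text{ for all }t\ge t_0\text{ and all }k\}$$

has positive probability. It depends only on arrivals after $t_0/2$.

The total service rate of a cell is at most $C\sum_iG_{ib}/J_b\le C$, and files are at least $1/n$. So the number of departures by time $t_0$ has a deterministic bound. Let $E_2$ be the event that every cell receives enough users before $t_0/2$ to force $J_k>\delta v_kt_0$ on $[t_0/2,t_0]$ for all $k$. It has positive probability and is independent of $E_1$.

On $E_1\cap E_2$, suppose that $t>t_0$ is the first time at which $J_k(t)\le\delta v_kt$ for some $k$. During $[(1-\delta\bar\ell)t,t)$, every residual length decreases at speed at most

$$\frac{1+O(1/t)}{\delta(1-\delta\bar\ell)t}\le\frac1{\eta\delta t},$$

provided $t_0$ is large. Every user counted in $X_k(t)$ is then still active. Thus $J_k(t)\ge X_k(t)>\delta v_kt$, a contradiction. Since the powers are bounded, $\liminf N_t/t>0$ with positive probability.

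The arrival process is ergodic under time shifts. So a.s. there is an integer time such that a copy of the network, started empty at that time, grows linearly. The original network dominates this copy. Finally, if $\mathcal B$ were a.s. finite, the network would be empty at arbitrarily large times. Hence it is transient. ∎

## Appendix C: The Linear System

From now on $\lambda=\lambda_c$ and Assumption 1 holds. Constants depend only on the model and on the bounds in that assumption. Each $a_{kj}$ is bounded, nonincreasing and exponentially decaying. By (2) and (3),

$$\sum_j\bar F_{kj}(0)=v_k,\qquad\sum_kw_k\bar F_{kj}(0)=w_jv_j,\qquad\sum_{k,j}w_k\int_0^\infty\bar F_{kj}=c_0.\tag{10}$$

For a solution of (5), put

$$z(s)=\frac1{c_0}\int_0^s\sum_{k,j}w_kf_{kj},\qquad d_j=\sum_kw_kx_{kj}-w_jv_jy_j.$$

Then $\sum_jd_j=0$ and $Q[f]=\sum_jd_j(y_j-z)$.

**Lemma 4.** There are $c,C>0$ with the following property. Put $\langle f\rangle(s)=|f(s)|+\int_0^se^{-c(s-s')}|f(s')|\,ds'$. Then

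$$|y_j(s)-z(s)|+|d_j(s)|+\sup_{r\ge0}\Big|\int_0^sa_{kj}(r+s-s')y_j(s')\,ds'-z(s)\bar F_{kj}(r)\Big|\le C\langle f\rangle(s).$$

*Proof.* Put $P_{kj}=a_{kj}/v_k$ and $\bar f_k=\sum_jf_{kj}/v_k$. Then $y=\bar f+R*\bar f$, where $R=\sum_{n\ge1}P^{*n}$. The Laplace transform

$$\hat P_{kj}(p)=\frac{\lambda}{v_k}\,\mathbb E\Big[G_k\frac{1-e^{-p\ell}}p;\ b=j\Big]$$

is analytic and $O(1/|p|)$ in a half-plane $\operatorname{Re}p>-c'$ with $c'>0$. By (10), $\hat P(0)$ is an irreducible stochastic matrix with stationary vector $\pi_k=w_kv_k$.

For $\operatorname{Re}p\ge0$ and $p\ne0$, every absolute row sum of $\hat P(p)$ is less than one, because the entries are transforms of nonnegative densities. At $p=0$ the eigenvalue $1$ is simple, and its derivative in $p$ is $-\sum_{k,j}\pi_k\int sP_{kj}(s)\,ds=-c_0$. So, for small $c>0$, the only singularity of $(\mathrm{Id}-\hat P)^{-1}$ in $\operatorname{Re}p\ge-c$ is a simple pole at $0$, with residue $\mathbf 1\pi^{\mathsf T}/c_0$.

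The continuous function $R-P$ has transform $\hat P^2(\mathrm{Id}-\hat P)^{-1}$, which is $O(|p|^{-2})$ at infinity. Moving the inversion contour to $\operatorname{Re}p=-c$ gives

$$R(s)=\mathbf 1\pi^{\mathsf T}/c_0+O(e^{-cs}).$$

This proves the bound on $y_j-z$.

Extend $f$, $y$ and $z$ by zero to negative times. The expression under the supremum equals $\int_{-\infty}^sa_{kj}(r+s-s')(y_j(s')-z(s))\,ds'$. Also, $|y_j(s')-z(s)|\le C\langle f\rangle(s')+C\int_{s'}^s|f|$. The exponential decay of $a_{kj}$ now gives the third bound, after decreasing $c$. Taking $r=0$ gives $|x_{kj}-z\bar F_{kj}(0)|\le C\langle f\rangle$, and (10) then bounds $d_j$. ∎

Since $\langle f^m\rangle(s)\le C\min(1,e^{-c(s-\ell)})$ and $\ell$ has an exponential moment, $\mathbb E|Q[f^m](s)|$ decays exponentially in $s$. In particular, $\Gamma$ is finite.

## Appendix D: Proof of Lemma 3

We first record a test for balance. Let $\bar h\in[h/2,2h]$, and suppose that a state satisfies, for a fixed $C$,

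$$\max_ir_i\le q,\qquad|F_{kj}(r)-\bar h\bar F_{kj}(r)|\le Cq\sqrt h\quad(0\le r\le q).\tag{11}$$

Its level is $c_0^{-1}\sum_{k,j}w_k\int_0^qF_{kj}$, which is $\bar h+O(q^2\sqrt h)$ by (10). Hence the state is balanced when $h$ is large.

### A. Clocks and Concentration

Measure time in units of $h$. Arrivals then occur at times $s_i\in(0,T]$, at rate $\lambda h$. Write $F_{kj}(s,r)$ for the profile at time $s$, and put

$$h_j=I_j/v_j,\qquad y_j=h_j-h,\qquad x_{kj}=I_{kj}-h\bar F_{kj}(0).$$

By (10), $v_ky_k=\sum_jx_{kj}$. Let $Y=q^{12}\sqrt h$ and $s^*=T\wedge\inf\{s:\max_j|y_j(s)|>Y\}$. Define the continuous adapted clocks

$$\tau_j(s)=\int_0^s\frac{h\,ds'}{h+y_j(s')\mathbf 1\{s'<s^*\}},$$

with $\tau_j(s)=s$ for $s<0$. On $[0,T]$,

$$|\tau_j'-1|\le2Y/h,\qquad|\tau_j(s)-s|\le\Delta:=2q^{22}/\sqrt h.$$

Put $\chi=g(\sigma^2-\kappa G_b)/v_b$, so that $\lambda\mathbb E[\chi\ell]=\beta$. Let $\varphi$ be one of the finitely many bounded nonnegative functions $G_k\mathbf 1\{b=j\}$ and $\chi^\pm\mathbf 1\{b=j\}$. Define

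$$X(s,u)=\sum_{0<s_i\le s}\varphi(m_i)\mathbf 1\{s_i+\ell_i>u\},\qquad X^\tau(s,u)=\sum_{0<s_i\le s}\varphi(m_i)\mathbf 1\{\tau_j(s_i)+\ell_i>u\}.$$

A tilde denotes subtraction of the compensator in $s$. The subscript $kj$ indicates the choice $\varphi=G_k\mathbf 1\{b=j\}$.

Let $\Omega$ be the event that all arrivals have $\ell_i\le q$ and that

$$|\tilde X(s,u)|\le q\sqrt h,\qquad|\tilde X^\tau(s,u')-\tilde X(s,u)|\le h^{1/3}\tag{12}$$

for every such $\varphi$, all $s\in[0,T]$, and all $u,u'\in[s-1,T+2q]$ with $|u-u'|\le2\Delta$.

We use Bernstein's inequality for martingales [16, Lemma 2.1]. If a martingale starts at zero, has jumps bounded by $C$, and has predictable variation at most $V$ at a given time, then its modulus at that time exceeds $a$ with probability at most $2\exp(-a^2/(2V+2Ca))$.

Fix $s,u,u'$ with $u\ge s-2$ and $|u-u'|\le3\Delta$. The first martingale in (12) has predictable variation $O(h)$, since $\mathbb E\ell<\infty$. An arrival at time $s'$ contributes to the second only if $|s'+\ell-u|\le4\Delta$, so that variation is $O(h\Delta)=O(h^{0.61})$. Thus, outside probability $O(h^{-p})$ for every $p$, (12) holds with halved right sides at all such points of a grid of mesh $1/h$ covering the required range.

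Outside a similarly small probability, no mesh interval contains more than $q$ arrivals, and all $\ell_i\le q$. The sums are monotone in $u$, and their compensators are $O(h)$-Lipschitz in $s$ and $u$. Rounding $s$ down, and $u,u'$ in the appropriate directions, therefore costs only $O(q)$. Hence $\mathbb P(\Omega^c)=O(h^{-p})$ for every $p$.

### B. Linearization

Work on $\Omega$. By (1), before $s^*$ the residual length of a user of cell $j$ decreases at speed

$$\frac{hv_j\,\psi(G_j/J_j)}{G_j}=\frac h{h_j}-\frac{h(\sigma^2-\kappa G_j)}{v_jh_j^2}+O(h^{-2}).\tag{13}$$

This is $\tau_j'+O(1/h)$. Let $s\le s^*$ and $0\le r\le q$, and put $\delta=CT/h\le\Delta$ for a suitable $C$. Then $F_{kj}(s,r)$ lies between the two values of

$$F_{kj}(0,u')+X^\tau_{kj}(s,u'),\qquad u'=\tau_j(s)+r\pm\delta.$$

At negative arguments, $F$, $a$ and $\bar F$ are given by their defining formulas.

Put $e(s)=h^{1/3}+q^3\sqrt h\,\mathbf 1\{s<3q\}$. Since the initial state is balanced, $F_{kj}(0,u')=h\bar F_{kj}(u')+O(e(s))$. Indeed, for $s\ge3q$ the left side vanishes and $h\bar F_{kj}(u')\le1$.

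Using $h=(h+y_j)\tau_j'$, the sum of $h\bar F_{kj}(u')$ and the compensator of $X_{kj}^\tau(s,u')$ is

$$h\int_{-\infty}^sa_{kj}(u'-\tau_j(s'))\,ds'=h\bar F_{kj}(r\pm\delta)+\int_0^sa_{kj}(u'-\tau_j(s'))\,y_j(s')\,\tau_j'(s')\,ds'.$$

The argument $u'-\tau_j(s')$ is within $3\Delta$ of $r+s-s'$. The function $a_{kj}$ is monotone, and

$$\int_{\mathbb R}\big(a_{kj}(u-3\Delta)-a_{kj}(u+3\Delta)\big)\,du=6\Delta\,a_{kj}(0).$$

So we may replace that argument by $r+s-s'$, replace $\tau_j'$ by $1$, and drop $\delta$. The total cost is $O(Y\Delta+Y^2/h+h\delta)=O(q^{34})=O(h^{1/3})$. Together with (12), this gives

$$F_{kj}(s,r)=h\bar F_{kj}(r)+\int_0^sa_{kj}(r+s-s')y_j(s')\,ds'+\tilde X_{kj}(s,s+r)+O(e(s)).\tag{14}$$

Take $r=0$ and put $\zeta_{kj}(s)=\tilde X_{kj}(s,s)$. Then $(x,y)$ solves (5) on $[0,s^*]$ with an input $f=\zeta+O(e)$. Consequently,

$$\langle f\rangle=O(q^3\sqrt h),\qquad z=O(q^{11}\sqrt h).$$

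Lemma 4 gives $\max_j|y_j|=O(q^{11}\sqrt h)<Y$ on the closed interval $[0,s^*]$. By right continuity, $s^*=T$. In particular, the network does not empty.

For $s\ge4q$, the initial error has decayed, and

$$\langle f-\zeta\rangle=O(h^{1/3}),\qquad\langle f\rangle+\langle\zeta\rangle=O(q\sqrt h).\tag{15}$$

The initial users have left by time $3q$. By (14), (15) and Lemma 4, the final state satisfies (11) with $\bar h=h+z(T)$. It is therefore balanced, and $|h'-h|\le q^{12}\sqrt h$.

### C. The Drift

We have $c_0(h'-h)=\mathcal M+\int_0^TD(s)\,ds$, where

$$\mathcal M=\sum_{0<s_i\le T}g_i\ell_i-hT,\qquad D=h-\sum_{i\text{ active}}g_i\cdot(\text{speed of user }i).$$

By (3), $\mathcal M$ is a centered compound Poisson variable. It satisfies $\mathbb E\mathcal M^2=\lambda\mathbb E[g^2\ell^2]\,hT$ and $\mathbb E\mathcal M^4=O(h^2T^2)$.

On $\Omega$ there are $O(h)$ active users. The total weight in cell $j$ is $\sum_kw_kI_{kj}=w_jv_jh_j+d_j$. Using (13), $w\cdot v=1$ and $\sum_jd_j=0$, we get

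$$D=\sum_j\frac{h\,d_j(y_j-z)}{h_j(h+z)}+\sum_{i\text{ active}}\frac{h\,\chi(m_i)}{h_{b_i}^2}+O(1/h).\tag{16}$$

By Lemma 4, $D=O(q^6)$ on $[0,T)$.

Now let $s\ge4q$. By (15), Lemma 4 and bilinearity, the first sum in (16) is $Q[\zeta](s)/h+O(qh^{-1/6})$. For the second sum, the total of $\varphi$ over the active users lies between the two values $X(s,s\pm3\Delta)$. By (12), both equal $\lambda h\,\mathbb E[\varphi\ell]+O(q^{22}\sqrt h)$. Hence, on $\Omega$,

$$D(s)=\beta+Q[\zeta](s)/h+O(1/q).$$

The process $\zeta$ is the compensated Poisson sum of the inputs $f^{m_i}(\cdot-s_i)$. The system (5) is linear and time invariant. So, for the input $\zeta$, the factors $d_j(s)$ and $y_j(s)-z(s)$ of $Q$ are compensated Poisson sums of the corresponding single-user responses. These responses are deterministic functions of $(s_i,m_i)$, bounded by $C\langle f^{m_i}\rangle(s-s_i)$. The covariance and fourth-moment formulas for Poisson sums give

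$$\mathbb EQ[\zeta](s)=\lambda h\,\mathbb E\int_0^sQ[f^m]=h\big(\Gamma+O(1/q)\big),\qquad\mathbb E\big[Q[\zeta](s)^2\big]=O(h^2).$$

By the Cauchy–Schwarz inequality, restricting the means of $Q[\zeta](s)$, $\mathcal M$ and $\mathcal M^2$ to $\Omega$ changes them by $O(h^{-p})$ for every $p$. Therefore

$$c_0\,\mathbb E[h'-h;\Omega]=T(\beta+\Gamma)+O(q^7+T/q),$$

$$c_0^2\,\mathbb E[(h'-h)^2;\Omega]=\lambda\mathbb E[g^2\ell^2]\,hT+O(q^{16}\sqrt{hT}).$$

Since $T=q^{10}$ and $\nu\theta=(\beta+\Gamma)/c_0$, this proves (9). ∎

## Appendix E: Proof of Theorem 2

Given an initial state, widen the bounds of Assumption 1 so that they cover its users. Let $h_*$ be a large threshold, to be fixed below.

### A. Comparison with Balanced States

For an integer $n$, take a Poisson sample of pairs $(m,u)$, with $u\in(0,1)$, of intensity $n\lambda\ell\,\mathbb P(dm)\,du$. Give each sampled user the residual length $u\ell$. The mean profile is $n\bar F$. By Bernstein's inequality on a grid, as in Appendix D, the sample satisfies (11) with $h=\bar h=n$ and $C=1$, with probability tending to one. This has two consequences.

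*Padding.* Fix one such state for each large $n$. Consider any state with $N$ users and largest residual length $r_{\max}$. Add to it the fixed state for the least $n\ge\max(2h_*,N^{200},r_{\max}^{200})$. The union satisfies (11) with a larger constant. So every state is dominated by a balanced state whose level lies between $h_*$ and $C(h_*+N^{200}+r_{\max}^{200})$.

*Accessibility.* By Fubini's theorem, there are $N$ and $u_1,\dots,u_N\in(0,1)$ such that $N$ independent marks, with residual lengths $u_i\ell_i$, form a balanced state of level at least $2h_*$ with positive probability. Service rates are bounded by a constant $C$. For small $\epsilon$, the probability stays positive if we also require $(1-u_i)S_i>C\epsilon$ for all $i$. With positive probability, the first $N$ users of a busy period have such marks and arrive within time $\epsilon$. The network then dominates that balanced state before it has emptied.

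### B. Two Embedded Chains

Starting from a balanced state, run successive blocks as in Lemma 3. A block starting at level $h$ lasts $hT$ units of real time, and it *fails* if $\Omega$ does not occur. After a failure, the *upper chain* pads the state, while the *lower chain* deletes all users. By Lemma 1, these constructions bound the network from above and from below.

Let $h^{(n)}$ be the level after $n$ blocks. Stop at $\mathcal N=\inf\{n:h^{(n)}<h_*\}$, and let $\mathcal T$ be the total duration of the blocks run.

Let $V(h)=h^\gamma(\ln h)^\delta$ for $h\ge3$, and $V(h)=V(3)$ for $h<3$. For both chains and $h\ge h_*$,

$$\mathbb EV(h')-V(h)=\frac{\nu TV(h)}h\Big[\gamma(\gamma-1+\theta)+\frac{\delta(2\gamma-1+\theta)}{\ln h}+\frac{\delta(\delta-1)}{(\ln h)^2}+O(1/q)\Big].\tag{17}$$

To see this, apply Taylor's formula and (9) on $\Omega$. The remainder is $O(q^{36}h^{-3/2}V(h))$, which fits in the error term. On $\Omega^c$ the new level is zero or a padded level. Each moment of a padded level is bounded by a power of $h$, because the block starts with $O(h)$ users and $\ell$ has all moments. So $\Omega^c$ contributes $O(h^{-p})$ for every $p$, uniformly in $h_*\le h$.

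Fix $h_*$ so large that, for the functions used below, the first nonzero term in the bracket determines its sign.

**(a) If $\theta>1$, the lower chain started at level at least $2h_*$ never stops, with positive probability.** Take $\gamma=(1-\theta)/2$ and $\delta=0$. Then $V$ is nonincreasing and $V(h^{(n\wedge\mathcal N)})$ is a supermartingale. Thus $\mathbb P(\mathcal N<\infty)\le V(2h_*)/V(h_*)<1$.

**(b) If $\theta\le1$, the upper chain stops a.s.** Take $(\gamma,\delta)=(0,1/2)$. The drift is negative, and it is bounded away from zero on bounded sets of levels. The stopped process is a nonnegative supermartingale. So the levels are a.s. bounded and the drifts are a.s. summable. This forces $\mathcal N<\infty$.

**(c) If $\theta<-1$, the upper chain has $\mathbb E\mathcal T\le C(h^{(0)})^2$.** Take $(\gamma,\delta)=(2,0)$. The drift is at most $-chT$ for some $c>0$. Sum over the blocks.

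**(d) If $\theta\ge-1$, the lower chain started at level at least $2h_*$ has $\mathbb E\mathcal T=\infty$.** We use two functions $V_1$ and $V_2$.

- For $\theta>-1$, their exponents are $(\gamma,0)$ and $(2,0)$, where $\max(0,1-\theta)<\gamma<2$.
- For $\theta=-1$, their exponents are $(2,1/2)$ and $(2,1)$.

In both cases $V_1$ has nonnegative drift, $V_2$ has drift at most $ChT$, and $V_1/V_2\to0$ at infinity. Suppose $\mathbb E\mathcal T<\infty$. Then $\mathcal N<\infty$ a.s. and $\sup_n\mathbb EV_2(h^{(n\wedge\mathcal N)})<\infty$. So $V_1(h^{(n\wedge\mathcal N)})$ is a uniformly integrable submartingale. This gives $V_1(2h_*)\le\mathbb EV_1(h^{(\mathcal N)})\le V_1(h_*)$, a contradiction.

### C. Return to the Network

*Lower bounds.* By accessibility, with positive probability we can start the lower chain, at level at least $2h_*$, underneath the network during a busy period. That busy period then covers all successful blocks. By (a), the network is transient if $\theta>1$.

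Each block succeeds with conditional probability at least $1/2$, and its duration is known when it starts. So the successful blocks have total mean duration at least $\mathbb E\mathcal T/2$. By (d), $\mathbb E\mathcal B=\infty$ if $\theta\ge-1$.

*Upper bounds.* Let $\theta\le1$. Pad the initial state and run the upper chain, which stops by (b). Padded states have level at least $h_*$, so the chain stops after a successful block, in a balanced state of level below $h_*$. In such states, the number of users and the residual lengths are uniformly bounded. Hence there is a fixed $t_1$ such that a period of length $t_1$ without arrivals empties the upper system, and with it the network.

Wait for time $t_1$. If an arrival occurred, pad the state, run the upper chain again, and repeat. Each wait is free of arrivals with conditional probability $e^{-\lambda t_1}$. Thus the network empties a.s. from every initial state, and $\mathcal B<\infty$ a.s.

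Now let $\theta<-1$. The level obtained by padding after a wait has a uniformly bounded second moment. So does the level obtained by padding the first user of a busy period. By (c), each round has a uniformly bounded conditional mean duration. The number of rounds has a geometric tail, so $\mathbb E\mathcal B<\infty$ and the network is stable.

*Instability for $\theta\ge-1$.* Since $\mathbb E\mathcal B=\infty$, we have $t^{-1}\int_0^t\mathbb P(N_s=0)\,ds\to0$ from the empty state. By Lemma 1, the same holds from every state.

Fix $n$ and $s_0$. While $N_s\le n$, every user is served at rate at least some $1/C_n>0$. Consider the time in $[0,t]$ during which $N_s\le n$ and some user with $S>s_0$ is active. Its mean is at most $C_n\lambda t\,\mathbb E[S;S>s_0]+O(1)$. At any other time with $N_s\le n$, the network is empty $C_ns_0$ time units later with conditional probability at least $e^{-\lambda C_ns_0}$. Those other times therefore have vanishing mean frequency. It follows that

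$$\limsup_{t\to\infty}\frac1t\int_0^t\mathbb P(N_s\le n)\,ds\le C_n\lambda\,\mathbb E[S;S>s_0].$$

Letting $s_0\to\infty$ proves instability. ∎

## References

[1] A. AlAmmouri, J. G. Andrews, and F. Baccelli, "Stability and metastability of traffic dynamics in uplink random access networks," arXiv:1906.04683.

[2] İ. E. Telatar and R. G. Gallager, "Combining queueing theory with information theory for multiaccess," *IEEE J. Sel. Areas Commun.*, vol. 13, 1995.

[3] A. Sankararaman and F. Baccelli, "Spatial birth-death wireless networks," *IEEE Trans. Inf. Theory*, vol. 63, 2017.

[4] P. Popineau and F. Baccelli, "On multiclass spatial birth-and-death processes with wireless-type interactions," arXiv:2205.15799.

[5] A. Sankararaman, F. Baccelli, and S. Foss, "Interference queueing networks on grids," arXiv:1710.09797.

[6] P. Popineau and S. Shneer, "An instability condition for queuing systems with state-dependent departure rates," arXiv:2304.08853.

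[7] S. Shneer and A. Stolyar, "Stability and moment bounds under utility-maximising service allocations: finite and infinite networks," arXiv:1812.01435.

[8] J. Zander, "Performance of optimum transmitter power control in cellular radio systems," *IEEE Trans. Veh. Technol.*, vol. 41, 1992.

[9] S. V. Hanly, "Congestion measures in DS-CDMA networks," *IEEE Trans. Commun.*, vol. 47, 1999.

[10] J. Lamperti, "Criteria for the recurrence or transience of stochastic process. I," *J. Math. Anal. Appl.*, vol. 1, 1960; and "Criteria for stochastic processes II: Passage-time moments," ibid., vol. 7, 1963.

[11] M. Menshikov, S. Popov, and A. Wade, *Non-homogeneous Random Walks*. Cambridge University Press, 2016.

[12] G. Kersting, "On recurrence and transience of multivariate near-critical stochastic processes," arXiv:1605.04064.

[13] S. Grishechkin, "On a relationship between processor-sharing queues and Crump–Mode–Jagers branching processes," *Adv. Appl. Probab.*, vol. 24, 1992.

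[14] S. Asmussen, *Applied Probability and Queues*, 2nd ed. Springer, 2003.

[15] M. Bramson, "State space collapse with application to heavy traffic limits for multiclass queueing networks," *Queueing Systems*, vol. 30, 1998.

[16] S. van de Geer, "Exponential inequalities for martingales, with application to maximum likelihood estimation for counting processes," *Ann. Statist.*, vol. 23, 1995.
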